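# Minimum-Cost Communication for Omniscience with Random Weights in 2|V| + O(1) Expected Entropy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In communication for omniscience (CO), $n=|V|$ users broadcast until each of them knows the whole of a multiple random source. Each user is charged its own weight per transmitted bit. With equal weights, finding the cheapest rates can take $\binom n2$ evaluations of the entropy function. This paper shows that random weights remove this obstacle for every source. If the weights are i.i.d. with a nonincreasing density on $(0,\infty)$, then $2n+5$ expected evaluations give an exact optimum. For integer-valued entropies, $2n+O(1)$ give an exact integral optimum. For uniform weights on $(0,1)$, a zero-error algorithm can need $2n-3$. The proof shows that the optimum lies after a bounded expected number of turning points of the segmented rate vector of the parametric (PAR) algorithm. In the asymptotic model, the same structure gives tight bounds on packet splitting and a linear number of evaluations for a $(1+\epsilon)$-approximation with arbitrary weights and fixed $\epsilon$. It also gives a smoothed bound of $\tilde O((n\phi)^{3/2})$ evaluations for integer-valued entropies and independent weights in $(0,1]$ with densities at most $\phi$.

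## I. Introduction

Suppose that each user in a finite set $V$ holds one component of a discrete memoryless multiple source, and that all users wish to learn all components over a noiseless broadcast channel. This is the CO problem of Csiszár and Narayan [2]. For finite linear sources it is also known as coded cooperative data exchange. When transmissions from different users have different costs, the objective is a weighted sum-rate. This version was studied in [3]–[6]. The method of [4], [5] fixes the sum-rate, runs a greedy algorithm based on submodular function minimization (SFM), and searches over the sum-rate, in which the cost is convex.

Ding, Sadeghi and Rakotoarivelo [1] treat all sum-rates at once. Their PAR algorithm takes an ordering of the users and returns a rate vector that is piecewise linear in the sum-rate. It also returns the principal sequence of partitions (PSP) of every prefix of the ordering. Its complexity is $O(n\cdot\mathrm{SFM}(n))$, where $n=|V|$. Kolmogorov [7] gave a parametric algorithm for graphs, and an almost-linear-time algorithm is now known for graphs with polynomially bounded capacities [8]. For general sources, the best bounds that we know come from inserting a fast SFM algorithm [9], [10] into the greedy method, which gives $\tilde O(n^3)$ entropy evaluations. No worst-case algorithm can be subquadratic (Example III.2).

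PAR builds the entire segmented rate vector, but a weight vector selects only one point on it. We ask: *how much of the segmented rate vector has to be built to reach that point?* The answer is governed by the gaps between consecutive weights. For random weights it is a constant number of segments on average, whatever the source.

### A. Contributions

Call the weights *regular* if they are drawn independently of the source and are i.i.d. with a nonincreasing density on $(0,\infty)$. The uniform distribution on $(0,b)$ and the exponential distribution are examples.

1. For regular weights, a sweep along the segmented rate vector finds an exact optimum with at most $2n+5$ expected evaluations. For integer-valued entropies, $2n+O(1)$ suffice in the non-asymptotic model. Both bounds are optimal up to an additive constant for zero-error algorithms (Theorems III.5–III.7).
2. Packets may have to be split into $n-1$ chunks to attain the asymptotic optimum. We determine the worst case for each weight vector. For regular weights, $k$ or more chunks are needed with probability at most $1/k!$, and this is tight (Theorem IV.2).
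3. For arbitrary weights, $\lceil (n-1)/K\rceil$ runs of PAR on at most $2K$ users give a $(1+1/K)$-approximation in the asymptotic model. This includes the minimum sum-rate problem (Theorem IV.3).
4. For integer-valued entropies and independent weights in $(0,1]$ with densities at most $\phi$, the asymptotic problem costs, up to logarithmic factors, no more than a greedy computation on $\sqrt{n\phi}$ users. For $2\le\phi\le n$, it is at least as hard as the minimum sum-rate problem on $\Theta(\sqrt{n\phi/\log n})$ users (Theorems V.1 and V.2).

We minimize over the whole achievable region, as in [4], [5]. The variant in [1], which first forces the sum-rate to be minimum, contains the equal-weight problem and so cannot have a linear bound.

Following a parametric path under a random objective is the idea behind probabilistic analyses of the shadow-vertex simplex method [11], [12]. The bounded-density model is that of Beier and Vöcking [13]. Here the exponentially many constraints remain adversarial and are accessible only through an oracle.

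### B. Organization

Section II gives the model and the known facts that we use. Section III presents the sweep and its complexity. Section IV treats packet splitting and arbitrary weights, and Section V gives the smoothed analysis.

## II. System Model

Let $n\ge2$. For $X\subseteq V$, let $H(X)$ be the joint entropy of the observations of the users in $X$. An *evaluation* returns $H(X)$ for one set $X$. Our algorithms use only that $H$ is monotone and submodular with $H(\emptyset)=0$. In a finite linear source, $H$ is a matrix rank and hence integer-valued.

### A. Minimum-Cost Problem

Write $r(X)=\sum_{i\in X}r_i$. The achievable rate vectors form the region [2]
$$\mathscr R=\{r\in\mathbb R^V: r(X)\ge H(V)-H(V\setminus X)\ \text{ for all } X\subsetneq V\}.$$
All of them are nonnegative. Given positive weights $w$, we minimize $w^\top r$ over $\mathscr R$ in the *asymptotic model*, and over $\mathscr R\cap\mathbb Z^V$ in the *non-asymptotic model*. The minimum sum-rate is $R_{\rm ACO}=\min_{r\in\mathscr R}r(V)$.

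Number the users so that $w_1\le\dots\le w_n$, and put
$$V_i=\{1,\dots,i\},\qquad \Delta_i=w_{i+1}-w_i .$$

### B. Existing Results

We parameterize a sum-rate $\alpha$ by its *level* $\lambda=H(V)-\alpha$. For a partition $P$, let
$$H[P]=\sum_{C\in P}H(C),\qquad f_\lambda[P]=H[P]-\lambda|P|.$$
The Dilworth truncation $F_i(\lambda)$ is the minimum of $f_\lambda$ over the partitions of $V_i$, with $F_0=0$. For $i\ge2$, let
$$I(V_i)=\min_{|P|>1}\frac{H[P]-H(V_i)}{|P|-1}\in[0,H(V)],$$
where $P$ ranges over the partitions of $V_i$.

For a partition $P$ of $V_{i-1}$, let $\mathcal N(P)$ consist of the $2^{|P|}$ partitions of $V_i$ obtained by merging $\{i\}$ with a possibly empty family of blocks of $P$. The following facts are from [14]–[16]; see also [1, Sections II-B and III-A].

**(F1)** The minimum $F_i(\lambda)$ has a unique finest minimizer $Q_i(\lambda)$. It is a right-continuous step function of $\lambda$ that becomes finer as $\lambda$ grows. For $i\ge2$, it equals $\{V_i\}$ exactly when $\lambda<I(V_i)$. Writing $k_i(\lambda)=|Q_i(\lambda)|$, the function $F_i$ is continuous with right derivative $-k_i$.

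**(F2)** $Q_i(\lambda)\in\mathcal N(Q_{i-1}(\lambda))$, and it can be found by one SFM over the blocks of $Q_{i-1}(\lambda)$.

**(F3)** The *segmented rate vector* $r(\lambda)$, with coordinates $r_i(\lambda)=F_i(\lambda)-F_{i-1}(\lambda)$, has sum at most $H(X)-\lambda$ on every nonempty set $X$.

PAR computes all the functions $Q_i$, and hence $r(\lambda)$. A *jump* $(\mu,i)$ is a discontinuity of $Q_i$ at level $\mu$. At a jump both $Q_i(\mu-)$ and $Q_i(\mu)$ are minimizers, so
$$\big(k_i(\mu)-k_i(\mu-)\big)\,\mu=H[Q_i(\mu)]-H[Q_i(\mu-)]. \tag{1}$$
If $H$ is integer-valued, every jump level is therefore a fraction with denominator at most $n-1$.

## III. Sweeping Approach

### A. Observations

Define
$$c(\lambda)=w^\top r(\lambda),\qquad A(\lambda)=\sum_{i<n}\Delta_i\big(k_i(\lambda)-1\big),$$
$$\lambda^*=\min\{\lambda: A(\lambda)\ge w_1\ \text{ or }\ k_n(\lambda)>1\}.$$
The first lemma is the reduction of [4], [5], with the slope written out.

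**Lemma III.1.** We have $R_{\rm ACO}=H(V)-I(V)$. For $\lambda\le I(V)$, the vector $r(\lambda)$ is a cheapest achievable vector of sum-rate $H(V)-\lambda$. It is the only one if the weights are distinct. For $\lambda<I(V)$, the right derivative of $c$ is $A(\lambda)-w_1$. Hence $c$ is convex on $(-\infty,I(V)]$, and $r(\lambda^*)$ is optimal in the asymptotic model.

*Proof.* A vector $x$ with $x(V)=H(V)-\lambda$ is achievable if and only if $x(X)\le H(X)-\lambda$ for all nonempty $X$. In that case, summing over blocks gives $x(V_i)\le F_i(\lambda)$. For $i=n$ this forces $\lambda\le I(V)$.

Conversely, if $\lambda\le I(V)$, then $r(\lambda)$ is achievable by (F3) and meets all these bounds with equality. The identity
$$w^\top x=w_nx(V)-\sum_{i<n}\Delta_i\,x(V_i)$$
gives optimality and uniqueness. It also gives the derivative $-w_n+\sum_{i<n}\Delta_ik_i=A-w_1$, which is nondecreasing by (F1). ∎

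For equal weights, $A=0$ and the optimum is at the far end $I(V)$ of the feasible range.

**Example III.2.** In the *rank-two source* $L_m$, there are $m$ users who observe pairwise linearly independent forms in two uniform symbols of a large finite field. Thus $H(X)=\min(|X|,2)$. For $i\ge2$, the partition $Q_i$ jumps once, from $\{V_i\}$ to singletons, at level $(i-2)/(i-1)$. So $R_{\rm ACO}=m/(m-1)$.

Let $m\ge3$, and let two of the users observe the same form instead. This changes $H$ on that pair only, and it changes $R_{\rm ACO}$ to $(m-1)/(m-2)$ by Lemma IV.1 below. A zero-error algorithm for equal weights must therefore evaluate all $\binom m2$ pairs of $L_m$. Choosing the pair at random shows that a bounded-error algorithm needs $\Omega(m^2)$ expected evaluations. Graur et al. [17] proved a $\binom m2$ bound of this kind for nontrivial SFM.

### B. Staircase Property

List all jumps $(\mu,i)$ in lexicographic order. The *state* after $(\mu,i)$ is $(P_1,\dots,P_n)$, where
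$$P_j=Q_j(\mu)\ \text{ for } j\le i,\qquad P_j=Q_j(\mu-)\ \text{ for } j>i.$$
The initial state has $P_j=\{V_j\}$ for all $j$. This list depends on the weights only through their ordering. Along it, the partitions become finer. By (F1) and (F2), every state is a *staircase*:
$$|P_1|=1,\qquad |P_{j+1}|\le|P_j|+1. \tag{2}$$

Call a state *affordable* if
$$|P_n|=1\quad\text{and}\quad\sum_{j<n}\Delta_j(|P_j|-1)<w_1 .$$
The affordable states form an initial segment of the list, and the first unaffordable state occurs at level $\lambda^*$. Let $k_j^*$ be the block counts of the last affordable state, and put $\pi^*=\prod_jk_j^*$. Note that $k_j(\lambda^*-)\le k_j^*$.

**Lemma III.3.** Let the weights be regular, and condition on their ordering. For fixed $a_1,\dots,a_{n-1}\ge0$,
$$\Pr\Big[\sum_j a_j\Delta_j<w_1\Big]\le\prod_j\frac1{1+a_j}, \tag{3}$$
with equality for uniform weights on $(0,1)$. Consequently, for every source and every $x\ge1$,
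$$\Pr[\pi^*\ge x]\le1/x. \tag{4}$$

*Proof.* The ordering is independent of the sorted values. For uniform weights, $(w_1,\Delta_1,\dots,\Delta_{n-1})$ is distributed as $(E_0,\dots,E_{n-1})/(E_0+\dots+E_n)$, where the $E_j$ are independent standard exponentials. The probability in (3) is then
$$\mathbb E\exp\Big(-\sum_ja_jE_j\Big)=\prod_j(1+a_j)^{-1}.$$

In general, write $w_j=G(u_j)$, where the $u_j$ are sorted uniform variables and $G$ is the quantile function. A nonincreasing density makes $G$ convex with $G(0)=0$. Comparing chords gives $\Delta_j/w_1\ge(u_{j+1}-u_j)/u_1$, and (3) follows from the uniform case.

For (4), take the first state with $\prod_{j<n}|P_j|\ge x$, if there is one. It is determined by the source and the ordering, and it is affordable whenever $\pi^*\ge x$. Apply (3) with $a_j=|P_j|-1$. ∎

By (2), a prefix with $k$ blocks is preceded by prefixes with $1,\dots,k-1$ blocks, which forces $\pi^*\ge k!$. Large partitions are therefore rare enough that exhaustive search can replace SFM.

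### C. Sweep Algorithm

**Algorithm 1 (SWEEP).** Each value of $H$ is evaluated when first needed and then stored.

1. Set $P_i:=\{V_i\}$ for all $i$.
2. Set
$$\lambda:=\min\left\{\frac{H[P]-H[P_i]}{|P|-|P_i|}\ :\ 2\le i\le n,\ P\in\mathcal N(P_{i-1}),\ |P|>|P_i|\right\}.$$
3. For $i=2,\dots,n$:
   - Replace $P_i$ by the member of $\mathcal N(P_{i-1})$ that minimizes $f_\lambda$ and, subject to this, has the most blocks.
   - If the state is now unaffordable, return the vector $(f_\lambda[P_j]-f_\lambda[P_{j-1}])_{j\in V}$, where $f_\lambda[P_0]=0$.
4. Go to step 2.

**Example III.4.** Take the five-user system of [1], renumbered so that the users hold the independent bits
$$abcdfgij,\quad abcfij,\quad efhi,\quad bcej,\quad bcdhi.$$
The first three jumps take $k_3$ to $2$ at level $2$, $k_4$ to $3$ at level $3$, and $k_5$ to $3$ at level $3.5$.

For $w=(2,3,4,5,6)$, the value of $A$ becomes $1$ at level $2$ and $3$ at level $3$. SWEEP stops there and returns $(5,0,1,1,0)$, of cost $19$. The minimum sum-rate vector $r(3.5)=(4.5,0,0.5,0.5,1)$ costs $19.5$. For uniform weights conditioned on this ordering, SWEEP stops at the three levels with probabilities $1/2$, $1/3$ and $1/6$.

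### D. Complexity

**Theorem III.5.** For every source and all positive weights, SWEEP returns an optimal vector in the asymptotic model. For regular weights, it makes at most $2n+5$ evaluations in expectation. Apart from sorting the weights and writing down the queried sets, it performs $O(n)$ expected arithmetic operations.

*Proof.* *Correctness.* Suppose that a round starts with $P_i=Q_i(\lambda_0)$ for all $i$. Initially this holds with $\lambda_0=-1$. Let $\mu$ be the next jump level.

Every $P_i$ is still a minimizer at $\mu$, so every ratio in step 2 is at least $\mu$. Let $i$ be the least index that jumps at $\mu$. Then $Q_i(\mu)\in\mathcal N(P_{i-1})$ by (F2), and its ratio is $\mu$ by (1). So step 2 finds $\mu$.

By (F2), step 3 sets $P_i=Q_i(\mu)$ in increasing order of $i$. The algorithm thus follows the list of states and stops at level $\lambda^*$. At that moment every $P_j$ is a minimizer at $\lambda^*$, so the output is $r(\lambda^*)$.

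*Evaluations.* The family $\mathcal N(P_j)$ is examined only in affordable states. Apart from $\{1\}$, each evaluated set therefore consists of a user $j+1$ together with a union of blocks of $P_j$ in an affordable state. The last affordable state refines all earlier ones. So the number of distinct evaluations is at most
$$1+\sum_{j<n}2^{k_j^*}=2n-1+X,\qquad X=\sum_{j<n}\big(2^{k_j^*}-2\big).$$

For every $k\ge1$,
$$2^k-2\le6\Big(\sqrt{k!}-\sqrt{(k-1)!}\Big). \tag{5}$$
This is checked directly for $k\le4$. At $k=5$ the right side exceeds $2^5$, and from there on it at least doubles at each step.

Put $\pi_j=k_1^*\cdots k_j^*$ and $\pi_0=1$. By (2), $\pi_{j-1}\ge(k_j^*-1)!$, so (5) gives
$$2^{k_j^*}-2\le6\sqrt{\pi_{j-1}}\Big(\sqrt{k_j^*}-1\Big)=6\big(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\big).$$
Summing over $j$ yields $X\le6(\sqrt{\pi^*}-1)$. By (4),
$$\mathbb EX\le6\int_1^\infty t^{-2}\,dt=6 .$$

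*Arithmetic.* There are at most $X+1$ rounds, each taking $O(n+X)$ operations. The same telescoping argument with fourth roots gives $X=O((\pi^*)^{1/4})$. Hence $\mathbb EX^2=O(1)$ by (4). ∎

Since $2(k-1)\le2^k-2$, the proof also shows that SWEEP passes at most three jumps in expectation before the one at which it stops.

In the non-asymptotic model, the optimum lies at one of the two integer levels next to $\lambda^*$. The upper one may lie beyond many further jumps, so it needs a separate argument.

**Theorem III.6.** For every integer-valued $H$ and regular weights, an optimal vector in the non-asymptotic model can be found by an always-correct algorithm with $2n+O(1)$ expected evaluations. The constant is absolute.

The proof is in Appendix A. The next theorem, proved in Appendix B, shows that only the additive constants can be improved.

**Theorem III.7.** For each $n\ge3$ there is a finite linear source with the following property. If the weights are i.i.d. uniform on $(0,1)$, then in either model, every algorithm that is always correct on finite linear sources makes at least $2n-3$ expected evaluations on this source.

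## IV. Related Problems

From here on we work in the asymptotic model. Define the *width* $\kappa(w)$ as the largest $k\geq 1$ for which some index $i$, with $k<i\le n$, satisfies
$$\sum_{j=1}^{k-1}(w_i-w_{i-j})<w_1. \tag{6}$$
Equal weights have width $n-1$.

Suppose that $\lambda<\lambda^*$ and $k_{i-1}(\lambda)=k$. By (2),
$$w_1>A(\lambda)\ge\sum_{t=1}^{k-1}(k-t)\Delta_{i-t}=\sum_{j=1}^{k-1}(w_i-w_{i-j}).$$
Therefore
$$k_j(\lambda)\le\kappa(w)\qquad\text{for all } j \text{ and all }\lambda<\lambda^*. \tag{7}$$

The next lemma shows that a group of nearly equal weights can encode a minimum sum-rate problem.

**Lemma IV.1.** Let $Y$ be a source with $m\ge2$ components. Divide $V$ into $m$ nonempty classes, and let all users of a class observe the same component of $Y$, with a different component for each class. Let $u_1\le\dots\le u_m$ be the least weights of the classes, sorted. If
$$\sum_{t=2}^{m-1}(u_m-u_t)<u_1,$$
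then every optimal vector has sum-rate $R_{\rm ACO}(Y)$.

*Proof.* Adding up the rates within each class turns an achievable vector into one that is achievable for $Y$. Its cost under $u$ is no larger.

Conversely, take an achievable vector for $Y$ and give each rate to a cheapest user of its class. The cost is unchanged. The result is achievable, because the complement of a nonempty set $X$ contains every class that $X$ misses. So every optimal vector adds up to an optimal vector for $(Y,u)$.

For that instance $k_t\le t$, and hence
$$A\le\sum_{t<m}(t-1)(u_{t+1}-u_t)=\sum_{t=2}^{m-1}(u_m-u_t)<u_1 .$$
By Lemma III.1, the cost strictly decreases up to the last feasible level. ∎

### A. Packet Splitting

For integer-valued $H$, let $s(H,w)$ be the least positive integer $s$ such that some optimal vector lies in $\frac1s\mathbb Z^V$. In a finite linear source, this is the number of chunks per packet needed to make optimal rates integral. For the minimum sum-rate it is known that $n-1$ chunks suffice [5], and so does one fewer than the size of the fundamental partition [16].

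**Theorem IV.2.**

(a) For every $w$, the maximum of $s(H,w)$ over integer-valued $H$ is $\kappa(w)$. It is attained by a finite linear source.

(b) For every integer-valued $H$ and regular weights, $\Pr[s(H,w)\ge k]\le1/k!$. In particular, $\mathbb Es\le e-1$. The tail bound is an equality for $L_n$, uniform weights on $(0,1)$, and $1\le k\le n-1$.

*Proof.* Let $i$ be the least index that jumps at $\lambda^*$, and let $d=k_i(\lambda^*)-k_i(\lambda^*-)$. By (1), $d\lambda^*$ is an integer, so $r(\lambda^*)\in\frac1d\mathbb Z^V$. By (F2) and the choice of $i$,
$$s\le d\le k_{i-1}(\lambda^*)=k_{i-1}(\lambda^*-).$$
Now (7) gives $s\le\kappa(w)$. Also, $s\ge k$ implies $\pi^*\ge k!$, so (4) gives the bound in (b).

For tightness in (a), take $k=\kappa(w)$ and an index $i$ satisfying (6). Make each of the users $i-k+1,\dots,i$ a class of its own. Put all other users, including user $1$, in one further class. Lemma IV.1 with $Y=L_{k+1}$ shows that every optimal vector has sum-rate $(k+1)/k$. Hence $s\ge k$.

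For tightness in (b), note that almost surely the weights are distinct and $A$ never equals $w_1$. The optimum is then unique. For $L_n$ it has $\lambda^*=(i-2)/(i-1)$ for some $i$, and sum-rate $i/(i-1)$. So $s=i-1$. Thus $s\ge k$ exactly when the state with block counts $(1,2,\dots,k,1,\dots,1)$ is affordable. By Lemma III.3, this has probability $1/k!$. ∎

### B. Arbitrary Weights and the Minimum Sum-rate

**Theorem IV.3.** For every source, all positive weights and every integer $K\ge1$, an achievable vector of cost at most $1+1/K$ times the asymptotic optimum can be found with $\lceil (n-1)/K\rceil$ runs of PAR on at most $2K$ users. The vector is exactly optimal if $K\ge\kappa(w)$.

*Proof.* Let $\theta$ be the least level at which some $k_j$ exceeds $K$, with $\theta=\infty$ if there is none. We compute $r(\min(\theta,\lambda^*))$.

Suppose that the prefixes up to $V_i$ have been processed. Let $\theta'$ be the least level at which one of them has more than $K$ blocks. Fuse each block of $Q_i(\theta'-)$ into a single user, append the next $\min(K,n-i)$ users, and run PAR on this system of at most $2K$ users.

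For $\lambda<\theta'$ and $j>i$, the partition $Q_j(\lambda)$ splits no block of $Q_i(\lambda)$, by (F2). It therefore splits no block of the finer partition $Q_i(\theta'-)$. So the run finds $Q_j(\lambda)$ for every new prefix and every $\lambda<\theta'$. Update $\theta'$ and continue.

At the end, all $Q_j$ are known below $\theta$. This determines $\min(\theta,\lambda^*)$ and the rate vector at that level.

If $\theta\ge\lambda^*$, the output is optimal. By (7), this is the case when $K\ge\kappa(w)$.

Suppose now that $\theta<\lambda^*$, and write $I=I(V)$. For each user $v$,
$$I\le H(\{v\})+H(V\setminus\{v\})-H(V)\le H(\{v\}),$$
so every nonempty set has entropy at least $I$. Some $Q_j(\theta)$ has at least $K+1$ blocks, and hence
$$(K+1)(I-\theta)\le F_j(\theta)\le H(V)-\theta=R_{\rm ACO}+(I-\theta).$$
Thus $I-\theta\le R_{\rm ACO}/K$. The slope of $c$ is at least $-w_1$, and $c(\lambda^*)\ge w_1R_{\rm ACO}$. Therefore
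$$c(\theta)-c(\lambda^*)\le w_1(I-\theta)\le c(\lambda^*)/K. \qquad ∎$$

With the complexity bound of [1], these runs cost $O(n\cdot\mathrm{SFM}(2K))$ in total. For fixed $\epsilon$, the minimum sum-rate can thus be approximated within $1+\epsilon$, deterministically, with $O(n)$ evaluations.

## V. Smoothed Complexity

Under regular weights the cheapest user is typically very cheap. We now allow distributions such as the uniform one on $[1/2,1]$, and different distributions for different users.

In this section $H$ is integer-valued, and $\tilde O$ hides factors polylogarithmic in $n$ and $H(V)$. Fix a constant $\gamma\ge2$. A *greedy routine of exponent $\gamma$* takes an ordered system of $m$ users and one rational level $\lambda$, and returns $Q_1(\lambda),\dots,Q_m(\lambda)$. It uses $m^\gamma$ evaluations, times a factor polynomial in $\log m$ and in the bit lengths of $\lambda$ and the total entropy.

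SFM on $m$ elements takes $\tilde O(m^2)$ evaluations [9], [10], so (F2) gives such a routine with $\gamma=3$. If a randomized routine is used, we repeat it until its error probability is negligible, and the output below is correct with high probability.

**Theorem V.1.** Let $H$ be integer-valued. Let the weights be independent, with values in $(0,1]$ and densities at most $\phi$. Given a greedy routine of exponent $\gamma$, an optimal vector in the asymptotic model can be found with $\tilde O((n\phi)^{\gamma/2})$ expected evaluations. In particular, $\tilde O((n\phi)^{3/2})$ suffice. The source may be chosen after the weights are drawn.

*Proof.* We first test whether $\lambda<\lambda^*$ for a given $\lambda$. Start at $i=1$. While $i<n$, do the following.

- If $\sum_{j\le i}\Delta_j(k_j(\lambda)-1)\ge w_1$, answer no.
- Otherwise fuse the $k=k_i(\lambda)$ blocks of $Q_i(\lambda)$, append the next $\min(k,n-i)$ users, and call the routine. Advance $i$ past these users.

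On reaching $n$, answer yes exactly when $k_n(\lambda)=1$ and $A(\lambda)<w_1$. The fusion is valid by (F2).

Let call $b$ start at index $i_b$ with $m_b$ blocks. It costs $\tilde O(m_b^\gamma)$. Put $\ell_b=\lfloor m_b/2\rfloor$, and consider the window of indices $i_b-\ell_b<j\le i_b$.

For $b>1$ we have $i_b-i_{b-1}=m_{b-1}$, so (2) gives $m_b\le2m_{b-1}$. Hence $\ell_b\le i_b-i_{b-1}$, and the windows are disjoint. Within window $b$, (2) also gives $k_j(\lambda)-1\ge m_b-\ell_b\ge\ell_b$. The last call passed the check, so
$$\sum_b\ell_b\,\big(w_{i_b+1}-w_{i_b+1-\ell_b}\big)<w_1\le1. \tag{8}$$

For $\ell\ge1$, call a pair $(j,\ell)$ *crowded* if $w_{j+\ell}-w_j\le\ell/(2en\phi)$. By (8), the nonempty windows whose pairs $(i_b+1-\ell_b,\ell_b)$ are not crowded satisfy $\sum\ell_b^2\le2en\phi$. Since $\gamma\ge2$, they satisfy $\sum\ell_b^\gamma\le(2en\phi)^{\gamma/2}$.

To count crowded pairs, choose the user with the lowest weight and then $\ell$ other users. For a given $\ell$, the expected number is at most
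$$n\binom{n-1}{\ell}\Big(\frac{\ell}{2en}\Big)^{\ell}\le n2^{-\ell}.$$
Let $Z$ be the sum of $\ell^\gamma$ over all crowded pairs. Then $Z$ depends only on the weights, and $\mathbb EZ=O(n)$.

There are at most $n$ calls with $m_b=1$, and all other calls have $m_b\le3\ell_b$. So every test, for every source, costs
$$\tilde O\big(n+(n\phi)^{\gamma/2}+Z\big).$$
Since $\phi\ge1$, the expectation of this bound is $\tilde O((n\phi)^{\gamma/2})$.

Finally, bisect $(-1,H(V)]$ until $\lambda^*$ lies in an interval $(a,a']$ of length at most $1/n^2$. This takes $O(\log(n(H(V)+1)))$ tests. The interval contains only one fraction with denominator less than $n$. By (1), that fraction is $\lambda^*$, and no other jump level lies in the interval.

The partitions $Q_j(a)$, which the test at $a$ computes in full, are therefore minimizers at $\lambda^*$. By (F2), they have at most $n$ distinct blocks altogether. Evaluating these blocks gives $r(\lambda^*)$. ∎

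The square root in the number of users cannot be improved by more than a logarithmic factor.

**Theorem V.2.** Let $n$ be sufficiently large, let $2\le\phi\le n$, and put $m=\lfloor\sqrt{n\phi/(8\ln n)}\rfloor$. Let the weights be i.i.d. uniform on $[1-1/\phi,1]$. Every $m$-user source $Y$ can be copied into an $n$-user source for which, with probability at least $1-1/n$, every optimal vector in the asymptotic model has sum-rate $R_{\rm ACO}(Y)$. Consequently, bounded-error algorithms need $\Omega(n\phi/\log n)$ expected evaluations on some finite linear source.

*Proof.* Before drawing the weights, divide the users into $m$ classes of size at least $n/(2m)$, one for each component of $Y$. A given class has no weight within $1/(2m)$ of $1-1/\phi$ with probability at most
$$\exp\big(-n\phi/(4m^2)\big)\le n^{-2}.$$
With probability at least $1-1/n$, this happens for no class. In that case
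$$\sum_{t=2}^{m-1}(u_m-u_t)<\tfrac12\le u_1,$$
and Lemma IV.1 applies. Each evaluation of the copied source is one evaluation of $Y$, so the lower bound follows from Example III.2. ∎

## VI. Conclusion

The block counts of consecutive prefixes form a staircase. Before the optimum is reached, the area of this staircase, measured by the gaps between the weights, is less than the smallest weight. For regular weights this gives an algorithm that is optimal in expected evaluations up to an additive constant, in both models. For general weights it controls packet splitting and the size of the subproblems.

We have not improved the worst-case complexity of the exact equal-weight problem. The smoothed bounds $\Omega(n\phi/\log n)$ and $\tilde O((n\phi)^{3/2})$ also leave a gap. By Theorem V.1, any improvement in the exponent of the greedy routine narrows it.

## Appendix A: Proof of Theorem III.6

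For an integer $\ell\le I(V)$, the vector $r(\ell)$ is integral. By Lemma III.1, it suffices to minimize the convex function $c$ over these integers. Run SWEEP. If $\lambda^*$ is an integer, we are done.

Otherwise let $\ell-1<\lambda^*<\ell$, with $\ell$ an integer. The optimum is $r(\ell-1)$ or $r(\ell)$, and the latter is feasible only if $\ell\le I(V)$. The states already visited give $r(\ell-1)$. They also give the set
$$S=\{j: 2\le j<n,\ I(V_j)<\ell-1\}.$$
Writing $\Delta(S)=\sum_{j\in S}\Delta_j$, we have $\Delta(S)\le A(\ell-1)<w_1$.

Put $\mu=\ell-1/n$. By (1), no jump level lies in $[\mu,\ell)$. So $k_j(\mu)>1$ if and only if $I(V_j)<\ell$, and $Q_j(\mu)$ is a minimizer at $\ell$.

For $j=2,\dots,n$, compute $Q_j(\mu)$ by (F2), and proceed as follows.

- If $j<n$ and $k_j(\mu)>1$, add $j$ to $S$. If now $\Delta(S)\ge w_1$, return $r(\ell-1)$.
- If $j=n$ and $k_n(\mu)>1$, return $r(\ell-1)$.

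If neither exit is taken, return the cheaper of $r(\ell-1)$ and $r(\ell)$.

*Correctness.* Only the first exit needs justification, and only when $\ell\le I(V)$. Define
$$b_j=F_j(\ell-1)-F_j(\ell)-1=\int_{\ell-1}^{\ell}\big(k_j(\lambda)-1\big)\,d\lambda .$$
This is a nonnegative integer, and it is positive for $j\in S$. Hence
$$c(\ell)-c(\ell-1)=\sum_{j<n}\Delta_jb_j-w_1\ge\Delta(S)-w_1\ge0 .$$

*Evaluations.* Order the indices $2,\dots,n-1$ lexicographically by $(\lfloor I(V_j)\rfloor,j)$. This order depends only on the source and the ordering of the weights. At all times, $S$ is an initial segment of it. Let $\tau$ be the size of the longest initial segment whose gaps sum to less than $w_1$. By (3), $\Pr[\tau\ge t]\le2^{-t}$.

A step with $k_{j-1}(\mu)=1$ uses only $H(V_{j-1})$, $H(\{j\})$ and $H(V_j)$, which SWEEP has stored.

A step with $k_{j-1}(\mu)>1$ occurs only when $j-1\in S$ and $|S|\le\tau$. So there are at most $\tau$ such steps. By (2), the $k_{j-1}(\mu)-1$ consecutive indices ending at $j-1$ all belong to $S$. Hence $k_{j-1}(\mu)\le\tau+1$.

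With a strongly polynomial SFM algorithm [18], these steps together use a number of evaluations polynomial in $\tau$. Its expectation is bounded by an absolute constant. ∎

## Appendix B: Proof of Theorem III.7

Let $N=2^n$, and work over a field of size $q>n$. The source has two independent parts.

1. Each user observes a three-dimensional space of linear forms in four uniform symbols, and the $n$ spaces are distinct. We take $N$ independent copies of this part.
2. For each nonempty $S\subseteq V$, one independent symbol is held by exactly the users in $S$.

The first part has entropy $3N$ on singletons and $4N$ on larger sets. The second has total entropy $N-1$.

Almost surely the optimum $r^*=r(\lambda^*)$ is unique, as in the proof of Theorem IV.2. We show that certain values of $H$ can be changed one at a time so that $r^*$ becomes unachievable. An always-correct algorithm must evaluate each of them.

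*Singletons.* By step 2 of SWEEP, the first jump level is
$$\min_{j\ge2}\big(H(V_{j-1})+H(\{j\})-H(V_j)\big)\ge2N .$$
Hence $r^*(V)=H(V)-\lambda^*<3N$.

In the first part, replace the space of user $j$ by a line inside it that lies in no other user's space. Such a line exists because $q>n$. Only $H(\{j\})$ changes. Achievability now requires $r(V\setminus\{j\})\ge3N$, which $r^*$ violates.

*Prefixes.* Let $2\le j<n$ and $k_j^*=1$. Then $\{V_j\}$ is a minimizer at $\lambda^*$, so
$$r^*(V\setminus V_j)=H(V)-H(V_j).$$
For every $S\supseteq V\setminus V_j$, change the number of symbols held by exactly $S$ by $(-1)^{|S\cap V_j|}$. All these numbers remain nonnegative.

The changes sum to zero. Their sum over the sets $S\subseteq V\setminus X$ is $1$ if $X=V_j$, and $0$ otherwise. So $H(V_j)$ drops by one and no other value changes. This makes $r^*$ unachievable.

If $t$ of the counts $k_j^*$ exceed one, then $\pi^*\ge2^t$. By (4), the expected number of such counts is at most $\sum_{t\ge1}2^{-t}=1$. The expected number of evaluations is therefore at least $n+(n-2)-1=2n-3$.

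For the non-asymptotic model, take $n!$ independent copies of the source and of each modified source. By (1), $r^*$ is then integral, so it is also the unique integral optimum. The same argument applies. ∎
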